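# Semidefinite representability of composite optimization problems with cone reducible primal and dual data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal–dual theory of strong regularity for convex composite optimization assumes that the functions involved and their conjugates are $C^2$-cone reducible. We prove that, for algebraic data, this assumption forces the problem to be a semidefinite program. If a convex function is cone reducible by smooth semialgebraic mappings and its conjugate is $C^2$-cone reducible, then it agrees with a semidefinite representable function on every bounded part of its subdifferential graph. Cones and norms of this kind are semidefinite representable globally. This extends the curvature theorem of Helton and Nie to sets with corners and flat faces. For nonconvex composite problems, we show that the strong second-order sufficient condition is equivalent to the existence of a strongly convex semidefinite model of the augmented problem. Such a model exists at every strongly regular local minimizer. Finally, a counterexample shows that the assumption on the conjugate cannot be removed.

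## 1 Introduction

Our starting point is the convex composite optimization problem
$$
(P')\qquad \min_{x\in\mathcal R^n}\ f(\mathcal Ax-b)+h(\mathcal Bx-c),
$$
with proper lower semicontinuous (lsc) convex functions $f,h$ and linear mappings $\mathcal A,\mathcal B$. Its Karush–Kuhn–Tucker (KKT) system is
$$
\mathcal A^*u+\mathcal B^*v=0,\qquad u\in\partial f(\mathcal Ax-b),\qquad v\in\partial h(\mathcal Bx-c). \tag{1.1}
$$
We also treat the possibly nonconvex problem
$$
(P)\qquad \min_{x\in\mathcal R^n}\ g(F(x)),
$$
in which $g$ is proper, lsc and convex and $F$ is smooth.

Strong regularity of KKT systems was introduced by Robinson [21]. It was characterized for second-order cone programs in [5] and for semidefinite programs in [8, 26]. Tang and Wang [27] treated problem $(P)$ with a $C^2$-cone reducible function $g$, and Cui et al. [9] used the reducibility of the conjugate to obtain first-order criteria for Lipschitz stability. Wang and Tang [28] assumed that $f,h,f^*,h^*$ are all $C^2$-cone reducible. Under two further technical assumptions, they proved that strong regularity of (1.1) is equivalent to primal and dual nondegeneracy, and that the strong second-order sufficient condition (SSOSC) is dual to nondegeneracy.

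The standard examples listed in [28] are polyhedral functions, the Euclidean norm, and the second-order and positive semidefinite cones. All of them can be described by linear matrix inequalities. This raises the question of how far the primal–dual theory reaches beyond semidefinite programming. Transcendental functions, such as the von Neumann entropy, have no such description, so the question concerns algebraic data.

Semialgebraicity alone does not settle it, because Scheiderer [24] found convex semialgebraic sets that are not semidefinite representable. The classical geometric sufficient conditions rely on curvature. Helton and Nie [16, 17] proved representability for compact sets with a smooth, positively curved boundary. Nie [20] treated sos-concave and strictly concave polynomial matrix inequalities. Scheiderer [25] obtained second-order cone representations for Nash-smooth, positively curved boundaries. Sets with both corners and curved families of flat faces are usually handled through explicit formulas or symmetry [1].

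We show that cone reducibility of a function and its conjugate can replace positive curvature. If the reduction mappings of the function are smooth and semialgebraic, then it has an exact semidefinite model on every bounded part of its subdifferential graph (Theorem 1). No symmetry, strict convexity or strict complementarity is assumed.

For problem $(P)$, we prove that the SSOSC holds exactly when the augmented perturbation function has a strongly convex semidefinite model (Theorem 2). Thus the hidden convexity of Rockafellar [22], characterized by second-order conditions in [12, 19], is realized by a linear semidefinite program. A convex hull theorem for nonconvex conic constraints follows (Theorem 3). Reducibility of the function alone does not suffice (Theorem 4).

We use the factorization criterion of Yannakakis [29] and of Gouveia, Parrilo and Thomas [14], and a local sum of squares argument adapted from [7, 25]. There are two new steps. The first reduces the Fenchel gap to compact subsets of primal and dual active manifolds. The second shows that the variety on which this gap vanishes is smooth at its complex points as well as its real points. This matters because non-real points can obstruct sum of squares representations [2].

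Section 2 collects the definitions and the algebraic tools. Section 3 studies the faces of the primal and dual epigraphs. Sections 4 and 5 deal with problems $(P')$ and $(P)$, respectively. Section 6 contains the counterexample, and Section 7 concludes.

### 1.1 Additional notations

We write $\operatorname{ri}$, $\operatorname{cl}$, $\operatorname{pos}$ and $\operatorname{conv}$ for the relative interior, closure, positive hull and convex hull. The cone of positive semidefinite matrices of order $N$ is $\mathcal S^N_+$, and $\partial$ denotes the limiting subdifferential.

For a closed convex cone $K$, let $K^*:=\{q\mid\langle p,q\rangle\ge0\ \forall p\in K\}$. For $p\in K$ and $q\in K^*$, put $p^\triangle:=K^*\cap p^\perp$ and $q^\triangle:=K\cap q^\perp$. The smallest face of $K$ containing $p$ is $\operatorname{face}(p)$. It is the unique face having $p$ in its relative interior. The same notation is used in $K^*$.

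## 2 Preliminaries

A mapping is *Nash* if it is $C^\infty$ and semialgebraic. Such mappings are analytic. By the Artin–Mazur theorem [4, Chapter 8], finitely many Nash germs at a point of $\mathcal R^n$ can be regarded as regular functions on a smooth affine real variety, étale over affine $n$-space, with a real point above the given point. Smoothness of a variety always includes its complex points.

**Definition 1** ([6, Definition 3.135]). A closed convex set $\Omega$ is *$C^2$-cone reducible* at $\bar p\in\Omega$ if it coincides near $\bar p$ with $\Xi^{-1}(C)$, where $C$ is a pointed closed convex cone, $\Xi$ is $C^2$, $\Xi(\bar p)=0$ and $\Xi'(\bar p)$ is onto. It is *Nash-cone reducible* if $\Xi$ can be chosen Nash. We call $\Xi^{-1}(0)$ the *active manifold*, following [18]. A function $r$ has one of these properties at $y$ if $\operatorname{epi}r$ has it at $(y,r(y))$.

**Assumption 2.1.** The function $r:\mathcal R^m\to\overline{\mathcal R}$ is proper, lsc and convex. For every $(y,u)\in\operatorname{gph}\partial r$, the function $r$ is Nash-cone reducible at $y$, and $r^*$ is $C^2$-cone reducible at $u$.

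**Remark 1.** Assumption 2.1 holds for polyhedral functions and for the indicator functions of second-order and positive semidefinite cones. In the last case a Schur complement gives a rational reduction. It holds for the cone over a convex body with a Nash-smooth, positively curved boundary.

It also holds for $r(x,Y)=\lambda_{\max}(G(x)-Y)$, where $G$ is a symmetric matrix polynomial and the functions $\langle v,G(\cdot)v\rangle$, $\|v\|=1$, are uniformly strongly convex. Indeed, $r^*(\xi,-S)$ is then a smooth function plus the indicator function of $\{S\succeq0,\ \operatorname{Tr}S=1\}$.

A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality. A function is semidefinite representable if its epigraph is.

**Definition 2.** Let $\phi$ be an extended real-valued function and $\emptyset\neq\mathcal G\subseteq\operatorname{gph}\partial\phi$. A *semidefinite model* of $\phi$ on $\mathcal G$ is a proper lsc semidefinite representable function $\widehat\phi$ such that
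$$
\widehat\phi(y)=\phi(y),\qquad u\in\partial\widehat\phi(y)\qquad\forall\,(y,u)\in\mathcal G .
$$
The *gap* of $\phi$ is the function on $\mathcal G\times\mathcal G$ given by
$$
D_\phi\big((y,u),(\tilde y,\tilde u)\big):=\phi(y)-\phi(\tilde y)-\langle\tilde u,y-\tilde y\rangle .
$$

A function $k$ on a product set $A\times B$ is *separated* if it is a finite sum of products $\alpha(a)\beta(b)$. No regularity of the factors is required. We write $k\unrhd0$ if $k$ is a finite sum of squares of separated functions, and $k_1\unrhd k_2$ if $k_1-k_2\unrhd0$.

The property $k\unrhd0$ is preserved by sums, by products and by substitutions in either argument. It holds for $\alpha(a)\beta(b)$ with $\alpha,\beta\ge0$. It also holds for $\langle\ell,R\ell\rangle$, where $\ell$ is a vector of separated functions and $R\succeq0$ depends on one argument only. Since $\langle\alpha,\beta\rangle^2=\langle\alpha\alpha^T,\beta\beta^T\rangle$, every $k\unrhd0$ has a factorization
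$$
k(a,b)=\langle U(a),V(b)\rangle,\qquad U(a),V(b)\in\mathcal S^N_+ . \tag{2.1}
$$

**Lemma 1.**

1. If $A\times B$ is a finite union of product sets on each of which $k\unrhd0$, then $k\unrhd0$ on $A\times B$.
2. A separated function with continuous factors satisfies $k\unrhd0$ near every point where it is positive.

*Proof.* For the first part, partition $A$ and $B$ into finitely many sets so that each product of two parts lies in one of the given product sets. Multiply the corresponding identities by the characteristic functions of the parts and add them.

For the second part, write $k=k_0+\alpha_0+\beta_0+\sum_i\alpha_i\beta_i$, where $k_0>0$ and all the functions vanish at the given point. Substitute
$$
\alpha_i\beta_i=(\varepsilon+\alpha_i)(\varepsilon+\beta_i)-\varepsilon^2-\varepsilon\alpha_i-\varepsilon\beta_i .
$$
For small $\varepsilon>0$, the products have locally positive factors. The remaining terms are locally a positive function of $a$ plus a positive function of $b$. ∎

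The next lemma is the construction of [14, 29].

**Lemma 2.** If $D_\phi\unrhd0$ on $\mathcal G\times\mathcal G$, then $\phi$ has a semidefinite model on $\mathcal G$.

*Proof.* Factor $D_\phi$ as in (2.1). Consider the set of all $(y,t)$ for which there are $X\succeq0$ and $\tau\ge0$ with
$$
t-\phi(\tilde y)-\langle\tilde u,y-\tilde y\rangle=\tau+\langle X,V(\tilde y,\tilde u)\rangle\qquad\forall\,(\tilde y,\tilde u)\in\mathcal G. \tag{2.2}
$$
These are affine equations in finitely many unknowns, so the set is semidefinite representable. So is its closure [13]. The closure is stable under increasing $t$, contains $(y,\phi(y))$ for $(y,u)\in\mathcal G$, and lies above every affine function $\phi(\tilde y)+\langle\tilde u,\cdot-\tilde y\rangle$. It is therefore the epigraph of a model. ∎

The following lemma is closely related to the results of [7]. Its proof follows that of [25, Lemma 3.12], where $Z$ is a diagonal.

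**Lemma 3.** Let $X,Y$ be smooth affine real varieties, $Z\subseteq X\times Y$ a smooth closed subvariety, and $k$ a regular function such that $k$ and $dk$ vanish at every point of $Z$. Suppose that the Hessian of $k$ at a real point $o\in Z$ is positive semidefinite with kernel $T_oZ$. Then $k\unrhd0$ on a real neighborhood of $o$.

*Proof.* Regular functions on $X\times Y$ are separated. Let $J$ be the ideal of $Z$ and $\mathfrak m$ the ideal of $o$. Since $Z$ is smooth, the conormal mapping $J/J^2\to\Omega_{X\times Y}|_Z$ is injective [15, Theorem II.8.17]. Hence $k\in J^2$.

The space $J/\mathfrak mJ$ is the conormal space at $o$. Choose generators $j_1,\dots,j_l$ of $J$ such that $j_1,\dots,j_s$ give a basis of this space and the others belong to $\mathfrak mJ$. By the assumption on the Hessian, a linear change of $j_1,\dots,j_s$ gives
$$
k-\sum_{i=1}^l j_i^2\in\mathfrak mJ^2 .
$$
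The squares of $j_i$ and of $j_i\pm j_{i'}$, $i<i'$, generate $J^2$, and their sum is $(2l-1)\sum_i j_i^2$. Thus $k$ is a combination of these squares with regular coefficients that are positive at $o$. Lemma 1 completes the proof. ∎

## 3 The facial structure of the primal and dual epigraphs

In this section, we decompose the points of $\operatorname{epi}r$ and $\operatorname{epi}r^*$ along their active manifolds. Let $r$ satisfy Assumption 2.1 and put
$$
K:=\operatorname{cl}\operatorname{pos}\big(\{1\}\times\operatorname{epi}r\big)\subseteq\mathcal R^{m+2}.
$$
The first coordinate is nonnegative on $K$, and the last coordinate is nonnegative on $K^*$. Moreover, $(\beta,-u,1)\in K^*$ if and only if $\beta\ge r^*(u)$. Define
$$
\Lambda:=\{(p,q)\in K\times K^*\mid\langle p,q\rangle=0,\ p_1>0,\ q_{m+2}>0\}.
$$
Up to positive factors, the elements of $\Lambda$ are the pairs
$$
p=(1,y,r(y)),\qquad q=(r^*(u),-u,1),\qquad (y,u)\in\operatorname{gph}\partial r. \tag{3.1}
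$$
The pair (3.1) depends continuously on $(y,u)\in\operatorname{gph}\partial r$, and $D_r=\langle p,\tilde q\rangle$. We call a point of $K$ or $K^*$ *admissible* if it occurs in a pair of $\Lambda$. At admissible points, $K$ is Nash-cone reducible and $K^*$ is $C^2$-cone reducible.

Fix $(\bar p,\bar q)\in\Lambda$ and a reduction $(\Xi,C)$ of $K$ at $\bar p$. Choose a Nash chart $p=\chi(a,z)$ on a product of two open balls centered at the origin, with $\chi(0,0)=\bar p$ and $\Xi(\chi(a,z))=z$. For $z\in C$ we have
$$
p^\triangle=\Xi'(p)^*(C^*\cap z^\perp). \tag{3.2}
$$
Put $(\mu,\lambda):=\chi'(a,z)^*q$. Near $(\bar p,\bar q)$, the set $\Lambda$ is given by
$$
\mu=0,\qquad z\in C,\qquad\lambda\in C^*,\qquad\langle z,\lambda\rangle=0. \tag{3.3}
$$
After shrinking the chart, we can choose an open neighborhood $O$ of $\bar\lambda$ such that every solution of (3.3) with $\lambda\in O$ belongs to $\Lambda$.

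A *stratum* of $K$ is the set of admissible points with a prescribed value of $\dim p^\triangle$. We denote the stratum through $p$ by $M_p$. Since $C^*$ has nonempty interior, (3.2) gives $\dim p^\triangle<\dim\bar p^\triangle$ whenever $z\ne0$. Hence $M_{\bar p}$ is locally the active manifold $\{z=0\}$, and its normal space at $p$ is spanned by $p^\triangle$. The strata $M_q$ of $K^*$ are defined in the same way. A *stratified compact set* is a finite union of compact sets, each contained in one stratum.

The first lemma describes the duality of active manifolds. For spectral polyhedral functions, such a duality was established in [10].

**Lemma 4.** Let $(\bar p,\bar q)\in\Lambda$. Then $\bar q\in\operatorname{ri}\bar p^\triangle$ if and only if $\bar p\in\operatorname{ri}\bar q^\triangle$. In this case, $\Lambda$ coincides near $(\bar p,\bar q)$ with the normal bundle of $M_{\bar p}$, and also with that of $M_{\bar q}$.

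Furthermore, every stratum of $K$ or $K^*$ is locally a Nash manifold, and $\dim\operatorname{face}(\cdot)$ is locally constant on it.

*Proof.* Suppose that $\bar q\in\operatorname{ri}\bar p^\triangle$, that is, $\bar\lambda\in\operatorname{int}C^*$. Then (3.3) reduces locally to $\mu=0$, $z=0$. So $\Lambda$ is locally the normal bundle of $M_{\bar p}$, a $C^1$ manifold of dimension $m+2$.

Conversely, suppose that $\Lambda$ is a $C^1$ manifold of dimension $m+2$ near $(\bar p,\bar q)$. It contains the set $\{\mu=0,\ z=0,\ \lambda\in C^*\}$ locally. Since $C^*$ has nonempty interior, its tangent space is the whole $(a,\lambda)$-space. Thus $\Lambda$ projects onto a neighborhood of $(0,\bar\lambda)$ in that space. As $\lambda\in C^*$ on $\Lambda$, we obtain $\bar\lambda\in\operatorname{int}C^*$.

These arguments need only a $C^2$ reduction, so they apply to $K^*$ as well. This proves the first two assertions.

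Every admissible point belongs to a pair with these relative interior properties, and all nearby pairs of $\Lambda$ have them too. For these pairs, $\operatorname{face}(p)=q^\triangle$ and $\operatorname{face}(q)=p^\triangle$ have constant dimension, while $p$ and $q$ fill neighborhoods in their strata. Finally, $\Lambda$ is locally a Nash manifold there, and the projection $(p,q)\mapsto q$ has constant rank $\dim M_{\bar q}$. By the rank theorem, $M_{\bar q}$ is locally a Nash manifold. ∎

The remaining results of this section use only Lemma 4 and $C^2$ reductions. They therefore hold with the roles of $K$ and $K^*$ exchanged.

**Lemma 5.** For $(p,q)\in\Lambda$ near $(\bar p,\bar q)\in\Lambda$, one has $\dim\operatorname{face}(p)\ge\dim\operatorname{face}(\bar p)$, with equality if and only if $p\in M_{\bar p}$.

*Proof.* By Lemma 4, it suffices to consider $p=\chi(a,z)$ with $z\neq0$. Choose $\lambda\in O\cap\operatorname{ri}(C^*\cap z^\perp)$ and put
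$$
p^0:=\chi(a,0),\qquad q^0:=\Xi'(p^0)^*\lambda,\qquad \mathcal F:=\Xi'(p^0)^*(C^*\cap z^\perp).
$$
Then $\mathcal F=\operatorname{face}(q^0)$ is a proper face of $(p^0)^\triangle$. By Lemma 4, $p^0\notin\operatorname{ri}(q^0)^\triangle$, and so
$$
\dim(q^0)^\triangle>\dim\operatorname{face}(p^0)=\dim\operatorname{face}(\bar p).
$$
It remains to show that $\dim\operatorname{face}(p)=\dim(q^0)^\triangle$.

Take $p^1\in\operatorname{ri}(q^0)^\triangle$ and let $p^t:=p^0+t(p^1-p^0)$ for $0<t\le1$. Then $\operatorname{face}(p^t)=(q^0)^\triangle$, and Lemma 4 gives $(p^t)^\triangle=\mathcal F$. For small $t$, write $p^t=\chi(a^t,z^t)$. As $t\downarrow0$,
$$
z^t/t\to\hat z:=\Xi'(p^0)(p^1-p^0)\in C .
$$
Since $(p^0)^\triangle\cap(p^1)^\perp=\mathcal F$, we have $C^*\cap\hat z^\perp=C^*\cap z^\perp$.

Let $E$ consist of all $(a',z')$, with $a'$ in the first ball of the chart and $z'\in C$, such that $C^*\cap(z')^\perp$ meets $O$ and has dimension $\dim\mathcal F$. On $E$, put
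$$
\nu(a',z'):=\dim\operatorname{face}\big(\chi(a',\tau z')\big),
$$
where $\tau>0$ is small enough for the chart to be defined. All these points lie in one stratum. By Lemma 4, $\nu$ is independent of $\tau$ and locally constant on $E$.

The segment from $(a,z)$ to $(a,\hat z)$ lies in $E$. The points $(a^t,z^t/t)$ also lie in $E$ for small $t$, because the $\lambda$-coordinate of $(p^t,q^0)$ tends to $\lambda$. Therefore
$$
\dim\operatorname{face}(p)=\nu(a,\hat z)=\nu(a^t,z^t/t)=\dim\operatorname{face}(p^t)=\dim(q^0)^\triangle .\qquad∎
$$

**Lemma 6.** Let $(p^i,q^i)\to(\bar p,\bar q)$ in $\Lambda$. Along a subsequence, $(p^i)^\triangle=\Psi_iD$, where $D$ is a fixed closed convex cone with nonempty interior and the linear mappings $\Psi_i$ converge to an injective mapping $\Psi$. Moreover, $\Psi D$ is a face of $K^*$.

*Proof.* We use induction on $\dim\bar p^\triangle$. Let $(a^i,z^i,\lambda^i)$ be the coordinates of $(p^i,q^i)$. If $z^i=0$ infinitely often, take $D=C^*$ and $\Psi_i=\Xi'(p^i)^*$.

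Otherwise, replace $z^i$ by $\varepsilon z^i/\|z^i\|$ for a fixed small $\varepsilon>0$, keeping $a^i$ and $\lambda^i$. Along a subsequence, the new pairs $(\hat p^i,\hat q^i)\in\Lambda$ converge to some $(\hat p,\hat q)\in\Lambda$ with $\dim\hat p^\triangle<\dim\bar p^\triangle$.

Apply the induction hypothesis to these pairs, and pull the resulting mappings back through the injective mappings $\Xi'(\hat p^i)^*$. The limiting face is contained in $\hat p^\triangle$, so it pulls back to a face of $C^*$. By (3.2), we obtain $C^*\cap(z^i)^\perp=\Phi_iD$, where $\Phi_i\to\Phi$, the mapping $\Phi$ is injective, and $\Phi D$ is a face of $C^*$. Now take $\Psi_i:=\Xi'(p^i)^*\Phi_i$. Then $\Psi D$ is a face of $\bar p^\triangle$, and hence of $K^*$. ∎

We can now prove the decomposition that will be used in the next two sections.

**Proposition 1.** For every $(\bar p,\bar q)\in\Lambda$, there is a stratified compact set $L\subseteq K$ such that each $(p,q)\in\Lambda$ near $(\bar p,\bar q)$ satisfies
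$$
p=p^0+\sum_{j=1}^{m+2}t_je^j,\qquad p^0\in M_{\bar p},\quad e^j\in L,\quad t_j\ge0, \tag{3.4}
$$
with $t_j\to0$ as $(p,q)\to(\bar p,\bar q)$.

*Proof.* We first find $L$ meeting $\operatorname{ri}\operatorname{face}(p)$ for all $(p,q)\in\Lambda$ near $(\bar p,\bar q)$. The finitely many strata are manifolds. Hence there is an increasing sequence of stratified compact sets $L_i$ that eventually contains any given one. If no $L_i$ works, there are pairs $(p^i,q^i)\to(\bar p,\bar q)$ in $\Lambda$ with
$$
L_i\cap\operatorname{ri}\operatorname{face}(p^i)=\emptyset .
$$
After a small change of $q^i$, we may assume that $q^i\in\operatorname{ri}(p^i)^\triangle$. By Lemma 4 and the dual form of Lemma 6, along a subsequence,
$$
\operatorname{face}(p^i)=(q^i)^\triangle=\Psi_iD ,
$$
and $\Psi D$ is a face of $K$ containing $\bar p$.

Fix $d\in\operatorname{int}D$. Then $(\Psi_id,q^i)\to(\Psi d,\bar q)$ in $\Lambda$, and the faces of $\Psi_id$ and $\Psi d$ all have dimension $\dim D$. By Lemma 5, $\Psi_id\in M_{\Psi d}$ for large $i$. These points and their limit form a compact subset of one stratum. So $\Psi_id\in L_i$ for large $i$, which is a contradiction.

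Now suppose that $p\notin M_{\bar p}$. Choose $e\in L\cap\operatorname{ri}\operatorname{face}(p)$ and put $t:=\sup\{\tau\mid p-\tau e\in K\}$. We claim that $t\to0$ as $(p,q)\to(\bar p,\bar q)$. Otherwise, along some sequence, $e$ converges within one stratum to a point $\bar e$, and $\bar p-\tau\bar e\in K$ for some $\tau>0$. Then $\bar p^\triangle\subseteq\bar e^\triangle$, whereas
$$
\dim\bar e^\triangle=\dim e^\triangle=\dim p^\triangle<\dim\bar p^\triangle .
$$
This proves the claim.

The pair $(p-te,q)$ again belongs to $\Lambda$ and is close to $(\bar p,\bar q)$. By the maximality of $t$, the face of $p-te$ has smaller dimension than that of $p$. After at most $m+2$ such steps we reach $M_{\bar p}$. ∎

## 4 The semidefinite representability of problem $(P')$

Proposition 1 reduces the gap to the function $\langle p,q\rangle$ on products of strata. We first treat one such product.

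**Proposition 2.** Let $(\bar p,\bar q)\in\Lambda$, and let $\theta\mapsto q(\theta)$ be a Nash parametrization of $M_{\bar q}$ with $q(0)=\bar q$. Put
$$
k(p,\theta):=\langle p,q(\theta)\rangle,\qquad \ell(p,\theta):=\nabla_\theta k=q'(\theta)^*p,\qquad H:=\nabla^2_{\theta\theta}k(\bar p,0).
$$
Then $H\succeq0$, and for every $\varepsilon>0$,
$$
k\ \unrhd\ \tfrac12\langle\ell,(H+\varepsilon I)^{-1}\ell\rangle \tag{4.1}
$$
for $p\in M_{\bar p}$ near $\bar p$ and $\theta$ near $0$.

*Proof.* We construct a smooth variety to which Lemma 3 applies.

By the Artin–Mazur theorem, the coordinates $a,z$ are regular functions on a smooth affine variety $X$ on which $p$ is an étale coordinate system. Likewise, $q$ is regular on a smooth affine variety $Y$ with étale coordinates $\theta$. Pass to affine Zariski neighborhoods of the base points, so that $(a,z)$ is also étale on $X$ and $dq$ is injective everywhere on $Y$. Then $\mu$ and $\lambda$ are regular on $X\times Y$, and the differentials of $a,z,\mu,\lambda$ span every cotangent space.

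The mapping $\ell$ is a submersion with respect to $p$. Hence $\{\ell=0\}\subseteq X\times Y$ is smooth of dimension $m+2$. Let $W$ be its connected component through the base point $o$. Then $W$ is irreducible, and its real points near $o$ form the normal bundle of $M_{\bar q}$.

Among these real points, those with $p\in\operatorname{ri}q^\triangle$ form a nonempty open set, which is Zariski dense in $W$. By Lemma 4, this set is also open in $\Lambda$. By (3.3), $\mu$ vanishes on it, and it is locally invariant under
$$
(a,z,\lambda)\longmapsto(a,tz,\lambda).
$$
It follows that $\mu=0$ on all of $W$, so $(a,z,\lambda)$ is an immersion of $W$. The vector $(0,z,0)$ lies in the range of its differential on a Zariski dense set, and hence everywhere. We obtain a regular vector field $\mathcal E$ on $W$ with
$$
\mathcal Ea=0,\qquad\mathcal E\lambda=0,\qquad\mathcal Ez=z. \tag{4.2}
$$

Consider any complex point of $W$ at which $z=0$. Select local coordinates on $W$ from the components of $(a,z,\lambda)$, and let $z_i$, $i\in\mathcal I$, be the selected components of $z$. By (4.2), $\mathcal E=\sum_{i\in\mathcal I}z_i\,\partial/\partial z_i$ in these coordinates. Thus every component of $z$ satisfies
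$$
z_j=\mathcal Ez_j=\sum_{i\in\mathcal I}z_i\frac{\partial z_j}{\partial z_i}.
$$
The ideal generated by $z$ is therefore locally generated by part of a coordinate system. So the subscheme $W\cap\{z=0\}$ is smooth at all its complex points.

Let $Z$ be its connected component through $o$, and put $X_0:=\{z=0\}\subseteq X$. Then $Z$ is a smooth closed subvariety of $X_0\times Y$, and its ideal is generated near $o$ by $\ell$. On $Z$ we have $\nabla_\theta k=\ell=0$ and $\nabla_ak=\mu=0$. Hence the differential of $k$ on $X_0\times Y$ vanishes along $Z$. So does $k$, because $k(o)=0$.

The Hessian $\mathcal H$ of $k$ at $o$ is positive semidefinite, since $k\ge0$ on $M_{\bar p}\times M_{\bar q}$. In particular, $H\succeq0$. Take a tangent vector $\xi\notin T_oZ$ of $X_0\times Y$, and put $\eta:=d\ell(\xi)\ne0$ and $\omega:=(H+\varepsilon I)^{-1}\eta$. The Cauchy–Schwarz inequality gives
$$
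\langle\eta,\omega\rangle^2=\mathcal H\big(\xi,(0,\omega)\big)^2\le\mathcal H(\xi,\xi)\,\langle\omega,H\omega\rangle .
$$
Since $\langle\omega,H\omega\rangle<\langle\eta,\omega\rangle$, we obtain $\mathcal H(\xi,\xi)>\langle\eta,\omega\rangle$. Thus the difference of the two sides of (4.1) satisfies the assumptions of Lemma 3. ∎

Our main result is the following.

**Theorem 1.** Let $r$ satisfy Assumption 2.1.

1. The function $r$ has a semidefinite model on every nonempty bounded subset of $\operatorname{gph}\partial r$. In particular, for every $\rho>0$, there is a proper lsc semidefinite representable function $\widehat r$ with $\operatorname{Prox}_{\widehat r}(y)=\operatorname{Prox}_r(y)$ for all $\|y\|\le\rho$.
2. If $r$ is a norm or the indicator function of a cone, then $r$ is semidefinite representable.

*Proof.* Let $L\subseteq K$ and $L'\subseteq K^*$ be compact subsets of single strata. At each point of $L\times L'$, either $\langle p,q\rangle>0$ or $(p,q)\in\Lambda$. In the first case Lemma 1, and in the second case Proposition 2, gives $\langle p,q\rangle\unrhd0$ nearby. Compactness and Lemma 1 yield
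$$
\langle p,q\rangle\unrhd0\quad\text{on }L\times L'. \tag{4.3}
$$
By Lemma 1 again, (4.3) holds for all stratified compact sets.

Let $\mathcal G\subseteq\operatorname{gph}\partial r$ be compact. Apply Proposition 1 and its dual form on a finite cover of $\mathcal G$. We obtain stratified compact sets $L,L'$ such that the vectors (3.1) can be written as
$$
p=\sum_{i=0}^{m+2}t_ie^i,\qquad \tilde q=\sum_{j=0}^{m+2}\tilde t_j\tilde e^j,\qquad e^i\in L,\quad\tilde e^j\in L',\quad t_i,\tilde t_j\ge0 .
$$
Fix one such choice for each point of $\mathcal G$. By (4.3),
$$
D_r=\sum_{i,j}t_i\tilde t_j\langle e^i,\tilde e^j\rangle\unrhd0\quad\text{on }\mathcal G\times\mathcal G .
$$
Lemma 2 provides a model. For the assertion on proximal mappings, take the compact set $\mathcal G=\{(y,u)\in\operatorname{gph}\partial r\mid\|y+u\|\le\rho\}$.

For the second part, use pairs $(0,\tilde u)$ as second arguments. If $r$ is the indicator function of a cone, use pairs $(y,0)$ as first arguments. If $r$ is a norm, all its subgradients are bounded. In both cases we obtain
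$$
r(y)-\langle\tilde u,y\rangle=\langle U(y),V(\tilde u)\rangle
$$
on any prescribed bounded subset of $\operatorname{dom}r\times\partial r(0)$. By homogeneity, such a factorization exists on the whole product. The system (2.2), with $\tilde y=0$ and $\tilde u\in\partial r(0)$, then describes exactly $\operatorname{epi}r$. ∎

**Corollary 1.** Let $f$ and $h$ satisfy Assumption 2.1, and let $\rho>0$. There are semidefinite representable functions $\widehat f,\widehat h$, independent of $\mathcal A,\mathcal B,b,c$, with the following property. Replacing $(f,h)$ by $(\widehat f,\widehat h)$ leaves unchanged the solutions of (1.1), and of all its canonical perturbations, in the region
$$
\|\mathcal Ax-b+u\|<\rho,\qquad\|\mathcal Bx-c+v\|<\rho ,
$$
where $b,c$ denote the perturbed vectors. In particular, the two problems have the same strongly regular KKT points in this region.

*Proof.* The inclusion $u\in\partial f(y)$ is equivalent to $y=\operatorname{Prox}_f(y+u)$, and the same holds for $h$. Apply Theorem 1. ∎

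## 5 The equivalence of the SSOSC and the existence of a semidefinite model

We turn to problem $(P)$. Let $g$ satisfy Assumption 2.1, let $F$ be Nash near $\bar x$, and let $(\bar x,\bar u)$ solve
$$
F'(x)^*u=v,\qquad u\in\partial g(F(x)+w) \tag{5.1}
$$
for $(v,w)=(0,0)$. This KKT point is *strongly regular* if the solution mapping of (5.1) has a single-valued Lipschitz localization there. Put $\bar y:=F(\bar x)$.

By Lemma 4, the active manifold of $g^*$ at $\bar u$ has a Nash parametrization $\theta\mapsto(u(\theta),\beta(\theta))$ with $u(0)=\bar u$. Define
$$
S:=u'(0),\qquad H:=\nabla^2\big(\beta-\langle\bar y,u\rangle\big)(0)\succeq0,\qquad
\Gamma(d):=\sup_\omega\{2\langle d,S\omega\rangle-\langle\omega,H\omega\rangle\}.
$$
The mapping $S$ is injective, because $\nabla\beta(0)=S^*\bar y$. We use the SSOSC in the explicit form
$$
\langle\bar u,F''(\bar x)(d,d)\rangle+\Gamma(F'(\bar x)d)>0\qquad\forall\,d\ne0. \tag{5.2}
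$$
If $F$ is affine, (5.2) says that $S^*F'(\bar x)$ is injective. This is the dual nondegeneracy condition of [28]. Note that
$$
\Gamma_\varepsilon(d):=\langle S^*d,(H+\varepsilon I)^{-1}S^*d\rangle-\varepsilon\|d\|^2
$$
increases to $\Gamma(d)$ as $\varepsilon\downarrow0$.

**Proposition 3.** Let $u^0\in\partial g(\bar y)$ and $\varepsilon>0$. Then
$$
D_g\big((y,u),(\tilde y,\tilde u)\big)\ \unrhd\ \tfrac12\Gamma_\varepsilon(y-\tilde y)
$$
for $(y,u)\in\operatorname{gph}\partial g$ near $(\bar y,u^0)$ and $(\tilde y,\tilde u)\in\operatorname{gph}\partial g$ near $(\bar y,\bar u)$.

*Proof.* Use (3.1) with $r=g$, and let $(\bar p,\bar q)$ correspond to $(\bar y,\bar u)$. Decompose $p$ by (3.4), applied at the pair corresponding to $(\bar y,u^0)$. Decompose $\tilde q$ by the dual form of (3.4), and write its leading term as
$$
q^0=(1+\tau)\big(\beta(\theta),-u(\theta),1\big)\in M_{\bar q}.
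$$
Here $(\tau,\theta)$ depends only on the second argument and tends to zero. By (4.3), $D_g\unrhd\langle p,q^0\rangle$.

Put $\ell(p):=\nabla_\theta\langle p,q^0\rangle$ and $|\ell|^2:=\langle\ell,(H+\varepsilon I)^{-1}\ell\rangle$. In the coordinates $(\tau,\theta)$, the Hessian in Proposition 2 is $0\oplus H$. Dropping the square that corresponds to $\tau$, we obtain
$$
2\langle p^0,q^0\rangle\unrhd|\ell(p^0)|^2 .
$$
There is also $\gamma>0$ such that
$$
2\langle e,q^0\rangle\unrhd\gamma|\ell(e)|^2\qquad\text{for }e\in L\text{ and }q^0\text{ near }\bar q .
$$
Indeed, this holds locally by Proposition 2 where $\langle e,\bar q\rangle=0$, and by Lemma 1 elsewhere. Compactness gives a common $\gamma$.

Set $s_0:=1$, $\eta_0:=\ell(p^0)$, $s_j:=t_j/\gamma$ and $\eta_j:=\gamma\ell(e^j)$. Then $2D_g\unrhd\sum_js_j|\eta_j|^2$ and $\sum_js_j\eta_j=\ell(p)$. Lagrange's identity gives
$$
\Big(\sum_js_j\Big)\sum_js_j|\eta_j|^2-|\ell(p)|^2=\sum_{i<j}s_is_j|\eta_i-\eta_j|^2\unrhd0 .
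$$
The sum $\sum_js_j$ depends only on the first argument and tends to one. Hence, for each $\delta\in(0,1)$, we have $2D_g\unrhd(1-\delta)|\ell(p)|^2$ on a small enough neighborhood.

Finally, $\langle\tilde p,\tilde q\rangle=0$ implies $\langle\tilde p,q^0\rangle=0$, and so $\ell(\tilde p)=0$. Therefore
$$
\ell(p)=-(1+\tau)u'(\theta)^*(y-\tilde y).
$$
Thus $(1-\delta)|\ell(p)|^2-\Gamma_\varepsilon(y-\tilde y)$ is a quadratic form in $y-\tilde y$ whose coefficients depend only on the second argument. It is positive definite when $\delta$, $\tau$ and $\theta$ are small. ∎

The augmented Lagrangian of $(P)$ is generated by the function
$$
\phi_\sigma(x,w):=g(F(x)+w)+\frac\sigma2\|w\|^2 .
$$
Its subgradients at $(x,w)$ are the vectors $(F'(x)^*u,\,u+\sigma w)$ with $u\in\partial g(F(x)+w)$.

**Theorem 2.** The following statements are equivalent.

1. The SSOSC (5.2) holds.
2. For some $\sigma>0$, the function $\phi_\sigma$ has a strongly convex semidefinite model on a neighborhood of $((\bar x,0),(0,\bar u))$ in $\operatorname{gph}\partial\phi_\sigma$.
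3. For some $\sigma>0$, the mapping $\partial\phi_\sigma$ is strongly monotone on such a neighborhood.

They hold whenever $\bar x$ is a local minimizer of $(P)$ and $(\bar x,\bar u)$ is strongly regular.

*Proof.* Suppose that (5.2) holds. The quadratic forms
$$
(d,d')\longmapsto\langle\bar u,F''(\bar x)(d,d)\rangle+\Gamma_\varepsilon(F'(\bar x)d+d')+\varepsilon^{-1}\|d'\|^2
$$
increase as $\varepsilon\downarrow0$, and their limit is positive at every point of the unit sphere. By compactness, one of them is positive definite. Fix this $\varepsilon$, put $\sigma:=\varepsilon^{-1}$, and take $\kappa>0$ smaller than the least eigenvalue of the form.

Write $y=F(x)+w$ and $\tilde y=F(\tilde x)+\tilde w$, and define
$$
\begin{aligned}
k:={}&\tfrac12\Gamma_\varepsilon(y-\tilde y)+\langle\tilde u,F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\rangle\\
&+\tfrac\sigma2\|w-\tilde w\|^2-\tfrac\kappa2\|(x,w)-(\tilde x,\tilde w)\|^2 .
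\end{aligned}
$$
Let $X$ be a smooth affine variety with étale coordinates $(x,w)$ on which $F$ is regular, and let $Y$ be the product of $X$ with the space of $\tilde u$. Then $k$ is regular on $X\times Y$. It vanishes to second order on the smooth subvariety where the two points of $X$ coincide, and its transversal Hessian at the base point is positive definite. Lemma 3 gives $k\unrhd0$. Adding Proposition 3, we obtain
$$
D_{\phi_\sigma}\ \unrhd\ \tfrac\kappa2\|(x,w)-(\tilde x,\tilde w)\|^2 \tag{5.3}
$$
for $(x,w,u)$ near $(\bar x,0,u^0)$ and $(\tilde x,\tilde w,\tilde u)$ near $(\bar x,0,\bar u)$, where $u^0\in\partial g(\bar y)$ is arbitrary.

Take $u^0=\bar u$, apply Lemma 2 to $\phi_\sigma-\frac\kappa2\|\cdot\|^2$, and add $\frac\kappa2\|\cdot\|^2$ to the resulting model. This proves statement 2, which clearly implies statement 3.

Next suppose that statement 3 holds with modulus $\kappa>0$. Let $d\ne0$ satisfy $\Gamma(F'(\bar x)d)<\infty$. Choose $y^1\in\operatorname{ri}\partial g^*(\bar u)$ and put $y^t:=(1-t)\bar y+ty^1$. Define $H^t$ and $\Gamma^t$ like $H$ and $\Gamma$, with $y^t$ in place of $\bar y$. Since $H^1\succeq0$, we have
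$$
H^t\succeq(1-t)H,\qquad\Gamma^t\le(1-t)^{-1}\Gamma .
$$
Fix a small $t>0$. Since $\Gamma^t(F'(\bar x)d)$ is finite, there is $\omega$ with
$$
H^t\omega=S^*F'(\bar x)d,\qquad\langle F'(\bar x)d,S\omega\rangle=\Gamma^t(F'(\bar x)d).
$$
By Lemma 4, $\operatorname{gph}\partial g$ coincides near $(y^t,\bar u)$ with the manifold
$$
\{(y,u(\theta))\mid\nabla\beta(\theta)=u'(\theta)^*y\}.
$$
It therefore contains a smooth curve $(y_s,u_s)$ through $(y^t,\bar u)$ with velocity $(F'(\bar x)d,S\omega)$. Put
$$
x_s:=\bar x+sd,\qquad w_s:=y_s-F(x_s),\qquad v_s:=F'(x_s)^*u_s .
$$
Then $v_0=0$, $w_s=w_0+O(s^2)$ and
$$
\langle v_s,x_s-\bar x\rangle=s^2\big[\langle\bar u,F''(\bar x)(d,d)\rangle+\Gamma^t(F'(\bar x)d)\big]+O(s^3). \tag{5.4}
$$
In the strong monotonicity inequality between the points with parameters $s$ and $0$, the $w$-components contribute $O(s^3)$. So the bracket in (5.4) is at least $\kappa\|d\|^2$. Letting $t\downarrow0$ proves (5.2).

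Finally, let $\bar x$ be a local minimizer and let $(\bar x,\bar u)$ be strongly regular, with localization $(x(v,w),u(v,w))$. The multiplier set at $\bar x$ is convex and has $\bar u$ as an isolated point. Hence it is $\{\bar u\}$, and the Robinson constraint qualification holds. Multipliers of nearby stationary points then tend to $\bar u$, so $\bar x$ is an isolated stationary point and a strict local minimizer.

Consequently, for small $(v,w)$, the minimizers of $g(F(\cdot)+w)-\langle v,\cdot\rangle$ over a fixed small ball around $\bar x$ tend to $\bar x$ and satisfy (5.1). They must equal $x(v,w)$. Thus $x(\cdot,w)$ is the gradient of a convex function and is Lipschitz uniformly in $w$. Such gradients are locally cocoercive, so for some $\kappa>0$ independent of $t$,
$$
\langle v_s,x(v_s,w_0)-x(0,w_0)\rangle\ge\kappa\|x(v_s,w_0)-x(0,w_0)\|^2 .
$$
Here $x(0,w_0)=\bar x$ and $x(v_s,w_0)=x_s+O(s^2)$. The bracket in (5.4) is again at least $\kappa\|d\|^2$, and (5.2) follows. ∎

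**Remark 2.** Statement 3 is the monotonicity form of strong variational sufficiency [22]. At a strongly regular local minimizer, let $\widehat\phi$ be the model in statement 2. For all small $(v,w)$, the point $x(v,w)$ is the unique minimizer of $\widehat\phi(\cdot,w)-\langle v,\cdot\rangle$. So one linear semidefinite program, with $v$ in its objective and $w$ in its right-hand side, reproduces the local solution mapping of the nonconvex problem.

The local models can be combined into a global representation. The next result is a conic counterpart of the convex hull theorem of [16]. In contrast with [20], it requires no concavity of the constraint mapping.

**Theorem 3.** Let $Q$ be a closed convex cone whose indicator function satisfies Assumption 2.1. Let $G$ be a Nash mapping such that $\Omega:=\{x\mid G(x)\in Q\}$ is nonempty and compact. Suppose that, for every unit vector $c$, every global minimizer of $\langle c,\cdot\rangle$ on $\Omega$ belongs to a strongly regular KKT pair. Then $\operatorname{conv}\Omega$ is semidefinite representable.

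*Proof.* Put $k(x,c):=\langle c,x\rangle-\min_\Omega\langle c,\cdot\rangle$. We show that $k\unrhd0$ for $x\in\Omega$ and $\|c\|=1$. By Lemma 1 and compactness, it suffices to work near a zero $(\bar x,\bar c)$ of $k$.

Take $g(t,y):=t+\delta_Q(y)$ and $F(x):=(\langle\bar c,x\rangle,G(x))$. By Theorem 2, the SSOSC holds. For $c$ near $\bar c$, let $\tilde x(c)\in\Omega$ be the local solution of (5.1) with $v=\bar c-c$ and $w=0$. The vector $u^0:=(1,0)$ belongs to $\partial g(F(x))$ for every $x\in\Omega$. Hence (5.3), with $w=\tilde w=0$, gives $\langle c,x-\tilde x(c)\rangle\unrhd0$. Therefore
$$
k(x,c)=\langle c,x-\tilde x(c)\rangle+k(\tilde x(c),c)\unrhd0 .
$$
Factoring $k$ as in (2.1), we conclude that
$$
\operatorname{conv}\Omega=\{x\mid\exists X\succeq0:\ k(x,c)=\langle X,V(c)\rangle\ \ \forall\,\|c\|=1\}.\qquad∎
$$

## 6 The role of the conjugate function

In this section, we show that Theorem 1 fails without the assumption on $r^*$. The example has the form given in Remark 1, with convexity in place of strong convexity. The last step of the proof is the obstruction of Scheiderer [24], in the form presented by Fawzi [11].

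**Theorem 4.** There is a symmetric matrix polynomial $G$ of degree four such that
$$
r(x,Y):=\lambda_{\max}(G(x)-Y)
$$
is convex and Nash-cone reducible everywhere, but has no semidefinite model on some bounded subset of $\operatorname{gph}\partial r$.

*Proof.* There is a convex quartic form $\pi$ on some $\mathcal R^n$ that is not a sum of squares [3, 23]. Being convex and even, it is nonnegative. Let $T$ be the symmetric four-linear form with $T(x,x,x,x)=\pi(x)$. For $\xi=(\xi_0,\xi')\in\mathcal R\times\mathcal R^n$, define $G$ by
$$
\langle\xi,G(x)\xi\rangle:=\xi_0^2\,T(x,x,x,x)-4\xi_0\,T(x,x,x,\xi')+6\,T(x,x,\xi',\xi').
$$
The second derivative of this function of $x$ in a direction $d$ is
$$
12\,T(\xi_0x-\xi',\xi_0x-\xi',d,d)=\langle d,\nabla^2\pi(\xi_0x-\xi')d\rangle\ge0 .
$$
Hence $r$ is convex. Its epigraph is the preimage of $\mathcal S^{n+1}_+$ under the polynomial submersion $(x,Y,t)\mapsto tI+Y-G(x)$. It is therefore Nash-cone reducible.

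For $\|\tilde x\|\le1$, put $\xi:=(1,\tilde x)$ and
$$
l_{\tilde x}(x,Y):=\|\xi\|^{-2}\big[\langle\xi,(G(x)-Y)\xi\rangle-\pi(x-\tilde x)\big].
$$
The terms of degree at least two in $x$ cancel. So $l_{\tilde x}$ is an affine minorant of $r$, and it touches $r$ at $(\tilde x,G(\tilde x))$. These points and slopes form a bounded subset of $\operatorname{gph}\partial r$. Suppose that $r$ has a model $\widehat r$ on this set.

Write $\operatorname{epi}\widehat r$ as a projection of $\{\zeta\mid A(\zeta)\succeq0\}$ with $A$ affine. After restricting to the affine hull of this set and removing the common kernel of the matrices, we may assume strict feasibility. The affine function $t-l_{\tilde x}(x,Y)$ is nonnegative on the set. By semidefinite duality, it equals $\langle A(\zeta),V\rangle+\tau$ for some $V\succeq0$ and $\tau\ge0$ depending on $\tilde x$.

Choose a semialgebraic lift $\zeta(x)$ of the point $(x,G(x),0)$ for $\|x\|\le1$. The semialgebraic mapping $x\mapsto A(\zeta(x))^{1/2}$ is analytic near some $\tilde x$ in the open unit ball. For this $\tilde x$ and nearby $x$,
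$$
\|\xi\|^{-2}\pi(x-\tilde x)=\big\|A(\zeta(x))^{1/2}V^{1/2}\big\|_F^2+\tau .
$$
Thus $\pi$ is a sum of squares of analytic functions near the origin. Comparing the terms of lowest degree shows that $\pi$ is a sum of squares of quadratic forms. This is a contradiction. ∎

## 7 Conclusion

We have proved that cone reducibility of a convex function and its conjugate, with Nash reductions of the function, implies exact semidefinite representability on bounded parts of the subdifferential graph. For such data, the problems covered by the primal–dual theory of [28] are semidefinite programs on bounded regions. Near a strongly regular local minimizer, the same holds for nonconvex composite problems, together with all their small canonical perturbations. Reducibility of the function alone does not imply representability.

The proofs use compactness and give no bound on the size of the representations. They also use the Nash property of the reduction in Proposition 2. We have not determined whether Theorem 1 holds for all semialgebraic functions whose primal and dual reductions are only $C^2$.

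## References

[1] Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM (2001)

[2] Benoist, O.: On the bad points of positive semidefinite polynomials. Math. Z. 300 (2022)

[3] Blekherman, G.: Convex forms that are not sums of squares. arXiv:0910.0656

[4] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)

[5] Bonnans, J.F., Ramírez C., H.: Perturbation analysis of second-order cone programming problems. Math. Program. 104 (2005)

[6] Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)

[7] Burgdorf, S., Scheiderer, C., Schweighofer, M.: Pure states, nonnegative polynomials and sums of squares. Comment. Math. Helv. 87 (2012)

[8] Chan, Z.X., Sun, D.: Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM J. Optim. 19 (2008)

[9] Cui, Y., Hoheisel, T., Nghia, T.T.A., Sun, D.: Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates. arXiv:2409.13118

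[10] Daniilidis, A., Drusvyatskiy, D., Lewis, A.S.: Orthogonal invariance and identifiability. SIAM J. Matrix Anal. Appl. 35 (2014)

[11] Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. 386 (2021)

[12] Gfrerer, H., Outrata, J.V.: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684

[13] Gouveia, J., Netzer, T.: Positive polynomials and projections of spectrahedra. SIAM J. Optim. 21 (2011)

[14] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013)

[15] Hartshorne, R.: Algebraic Geometry. Springer (1977)

[16] Helton, J.W., Nie, J.: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. 20 (2009)

[17] Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. 122 (2010)

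[18] Lewis, A.S.: Active sets, nonsmoothness, and sensitivity. SIAM J. Optim. 13 (2002)

[19] Mordukhovich, B.S., Tang, P., Wang, C.: Characterizations of strong variational sufficiency in general models of composite optimization. arXiv:2507.09522

[20] Nie, J.: Polynomial matrix inequality and semidefinite representation. Math. Oper. Res. 36 (2011)

[21] Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5 (1980)

[22] Rockafellar, R.T.: Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. Math. Program. 198 (2023)

[23] Saunderson, J.: A convex form that is not a sum of squares. Math. Oper. Res. 48 (2023)

[24] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2 (2018)

[25] Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121

[26] Sun, D.: The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. Math. Oper. Res. 31 (2006)

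[27] Tang, P., Wang, C.: Perturbation analysis of a class of composite optimization problems. arXiv:2401.10728

[28] Wang, C., Tang, P.: An augmented Lagrangian method for strongly regular minimizers in a class of convex composite optimization problems. arXiv preprint (July 2025)

[29] Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43 (1991)
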